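# Independence for Full Conditional Probabilities: Short Proofs of the Structure and Semi-graphoid Theorems

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper gives short, self-contained proofs of the two principal theorems in Cozman's study of independence for full conditional probabilities on finite spaces. The first theorem characterizes h-independence of two variables through the layers of their marginals. It is proved by conditioning on a single product measure, with no reduction to two-point events and no assumption that all pairs of values are possible. The second theorem states that layer independence has the five semi-graphoid properties. It is proved by writing layer independence as an equality between two functions and marginalizing once.

*Keywords:* Full conditional probabilities, H-independence, Layer independence, Graphoid properties

## 1. Introduction

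An ordinary probability measure determines conditional probabilities by division, so it is silent about conditioning on null events. A full conditional probability supplies a measure for every nonempty conditioning event. Several inequivalent concepts of independence then arise, and arguments about them must avoid division by zero.

Cozman [3] proves two principal theorems about these concepts on finite spaces. His Theorem 3 describes the joint full distributions under which two variables are h-independent. His Theorem 4 shows that layer independence has the semi-graphoid properties. We prove both at their original strength, directly from the axioms.

The larger simplification concerns the first theorem. The proof in [3] extends a lemma of Battigalli and Veronesi [1] that reduces independence to conditioning events with two points. The extension relies on two further imported lemmas, and it is followed by an analysis of four configurations of four points, with subcases for impossible values. We need none of these steps. We place each nonempty rectangle inside a larger event that carries a product measure and gives the rectangle positive probability. One division then finishes the proof.

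For the second theorem, the proof in [3] checks each of four properties twice, once for probabilities and once for layer numbers. We adapt the classical averaging argument for conditional independence [5, 10], so that all four follow from a reformulation of the definition and one marginalization.

Section 2 collects the definitions. Section 3 treats h-independence, and Section 4 treats layer independence.

## 2. Background on full conditional probabilities

Throughout, $\Omega$ is a finite nonempty set, and all its subsets are events.

### 2.1. Axioms

A *full conditional probability* assigns to each nonempty event $G$ a probability measure $\mathbb{P}(\cdot|G)$ on $\Omega$, in such a way that $\mathbb{P}(G|G)=1$ and

$$\mathbb{P}(E\cap F|G)=\mathbb{P}(E|F\cap G)\,\mathbb{P}(F|G)\qquad\text{if }F\cap G\neq\emptyset. \tag{1}$$

Consequently,

$$\mathbb{P}(E|F)=\frac{\mathbb{P}(E\cap F|G)}{\mathbb{P}(F|G)}\qquad\text{if }F\subseteq G\text{ and }\mathbb{P}(F|G)>0. \tag{2}$$

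In particular, $\mathbb{P}(\cdot|F)=\mathbb{P}(\cdot|G)$ if $F\subseteq G$ and $\mathbb{P}(F|G)=1$.

### 2.2. Variables and layers

A variable is any function on $\Omega$. We abbreviate $\{X=x\}$ to $x$, and we call a union of such events an *$X$-event*. An intersection $x\cap y$ may be empty, and the variables at hand need not separate the points of $\Omega$.

Put $S_0=\Omega$. As long as $S_i$ is nonempty, let $L_i^X$ be the union of the events $x$ with $\mathbb{P}(x|S_i)>0$, and put $S_{i+1}=S_i\setminus L_i^X$. The events $L_i^X$ are the *layers of $X$*. They partition $\Omega$, and $S_i=\bigcup_{r\geq i}L_r^X$. Since $\mathbb{P}(L_i^X|S_i)=1$, we may write

$$p_i=\mathbb{P}(\cdot|L_i^X)=\mathbb{P}(\cdot|S_i).$$

By construction, $p_i(A)>0$ for every $X$-event $A$ that meets $L_i^X$. For a second variable $Y$, the corresponding objects are denoted by $L_j^Y$, $T_j$ and $q_j$. Nested events such as the $S_i$ appear in the work of Krauss [9] and of Coletti and Scozzafava [2].

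### 2.3. Layer numbers

The layers of the identity map on $\Omega$ are the *layers of $\mathbb{P}$*, denoted by $L_i$. The *layer number* $\circ(E)$ is the least $i$ such that $E$ meets $L_i$, with $\circ(\emptyset)=\infty$. Thus the layer number of a union is the minimum of the layer numbers of its parts. For nonempty $F$, put

$$\circ(E|F)=\circ(E\cap F)-\circ(F).$$

### 2.4. Concepts of independence

The first concept goes back to Hammond [7]. Variables $X$ and $Y$ are *h-independent* if

$$\mathbb{P}(A'|A\cap B)=\mathbb{P}(A'|A)\qquad\text{and}\qquad\mathbb{P}(B'|A\cap B)=\mathbb{P}(B'|B) \tag{3}$$

for all $X$-events $A,A'$ and $Y$-events $B,B'$ with $A\cap B\neq\emptyset$. Equivalently, for all such events,

$$\mathbb{P}(A'\cap B'|A\cap B)=\mathbb{P}(A'|A)\,\mathbb{P}(B'|B). \tag{4}$$

Indeed, (4) gives (3) on taking $B'=\Omega$ or $A'=\Omega$. Conversely, assume (3). If $A'\cap A\cap B$ is empty, then $\mathbb{P}(A'|A)=\mathbb{P}(A'|A\cap B)=0$, and both sides of (4) vanish. Otherwise, (1) turns the left side of (4) into $\mathbb{P}(B'|A'\cap A\cap B)\,\mathbb{P}(A'|A\cap B)$, and (3) applies to each factor.

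The second concept is due to Cozman [3, Definition 1]. Variables $X$ and $Y$ are *layer independent given $Z$*, written $(X\perp\!\!\!\perp Y\,|\,Z)$, if for all $x,y,z$ and all layers $L_i$,

$$\mathbb{P}(x\cap y|z\cap L_i)=\mathbb{P}(x|z\cap L_i)\,\mathbb{P}(y|z\cap L_i)\qquad\text{if }z\cap L_i\neq\emptyset, \tag{5}$$

$$\circ(x\cap y|z)=\circ(x|z)+\circ(y|z)\qquad\text{if }z\neq\emptyset. \tag{6}$$

### 2.5. Graphoid properties

The *semi-graphoid properties* [5, 10] are the following, for arbitrary variables $W,X,Y,Z$.

- **Symmetry:** $(X\perp\!\!\!\perp Y\,|\,Z)$ implies $(Y\perp\!\!\!\perp X\,|\,Z)$.
- **Redundancy:** $(X\perp\!\!\!\perp Y\,|\,X)$.
- **Decomposition:** $(X\perp\!\!\!\perp (W,Y)\,|\,Z)$ implies $(X\perp\!\!\!\perp Y\,|\,Z)$.
- **Weak Union:** $(X\perp\!\!\!\perp (W,Y)\,|\,Z)$ implies $(X\perp\!\!\!\perp W\,|\,(Y,Z))$.
- **Contraction:** $(X\perp\!\!\!\perp Y\,|\,Z)$ and $(X\perp\!\!\!\perp W\,|\,(Y,Z))$ imply $(X\perp\!\!\!\perp (W,Y)\,|\,Z)$.

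## 3. The structure of h-independence

Battigalli and Veronesi [1] studied h-independence on product spaces, and Cozman and Seidenfeld [4] described joint distributions under the stronger concept of full independence. Cozman's characterization of h-independence also covers spaces in which some pairs of values are impossible. It is stated in terms of *cells*, but we argue with *quadrants*. These are, respectively, the events

$$C_{i,j}=L_i^X\cap L_j^Y\qquad\text{and}\qquad Q_{i,j}=S_i\cap T_j=\bigcup_{r\geq i,\;s\geq j}C_{r,s}.$$

The idea is that condition (b) below concentrates each nonempty quadrant on its corner cell, where condition (a) supplies a product measure.

**Theorem 1** (Cozman [3, Theorem 3]). *Let $\mathbb{P}$ be a full conditional probability on a finite space. Variables $X$ and $Y$ are h-independent if and only if both of the following hold.*

*(a) For every nonempty cell $C_{i,j}$ and all $x\subseteq L_i^X$, $y\subseteq L_j^Y$,*

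$$\mathbb{P}(x\cap y|C_{i,j})=p_i(x)\,q_j(y).$$

*(b) For $k>0$, each of the equalities*

$$\mathbb{P}(C_{i+k,j}|C_{i,j}\cup C_{i+k,j})=0,\qquad \mathbb{P}(C_{i,j+k}|C_{i,j}\cup C_{i,j+k})=0$$

*holds whenever its conditioning event is defined and nonempty.*

*Proof.* Suppose $X$ and $Y$ are h-independent, and fix $i,j$. If $Q_{i,j}$ is empty, so are the conditioning events in (a) and (b). Otherwise, (4) with $A=S_i$ and $B=T_j$ gives

$$\mathbb{P}(A'\cap B'|Q_{i,j})=p_i(A')\,q_j(B').$$

In particular, $\mathbb{P}(C_{i,j}|Q_{i,j})=1$. By (2), $\mathbb{P}(\cdot|F)=\mathbb{P}(\cdot|Q_{i,j})$ whenever $C_{i,j}\subseteq F\subseteq Q_{i,j}$. Taking $F=C_{i,j}$ gives (a), and taking for $F$ either union in (b) gives (b).

Conversely, assume (a) and (b). Take an $X$-event $A$ and a $Y$-event $B$ with $A\cap B\neq\emptyset$. Let $L_i^X$ be the first layer of $X$ that meets $A$, and let $L_j^Y$ be the first layer of $Y$ that meets $B$. Then

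$$A\subseteq S_i,\qquad B\subseteq T_j,\qquad p_i(A)>0,\qquad q_j(B)>0.$$

The quadrant $Q=Q_{i,j}$ contains $A\cap B$, so it is nonempty.

Let $E=C_{r,s}$ be a nonempty cell of $Q$ with $(r,s)\neq(i,j)$. Put $F=C_{r-1,s}$ if $r>i$, and $F=C_{r,s-1}$ otherwise. Then $\emptyset\neq E\cup F\subseteq Q$, so (1) and (b) give

$$\mathbb{P}(E|Q)=\mathbb{P}(E|E\cup F)\,\mathbb{P}(E\cup F|Q)=0.$$

Therefore $\mathbb{P}(C_{i,j}|Q)=1$. It follows that $C_{i,j}$ is nonempty and that $\mathbb{P}(\cdot|Q)=\mathbb{P}(\cdot|C_{i,j})$. Summing (a) over values, we obtain

$$\mathbb{P}(A'\cap B'|Q)=p_i(A')\,q_j(B')$$

for every $X$-event $A'$ and $Y$-event $B'$. In particular, $\mathbb{P}(A\cap B|Q)>0$, and (2) yields

$$\mathbb{P}(A'\cap B'|A\cap B)=\frac{p_i(A'\cap A)\,q_j(B'\cap B)}{p_i(A)\,q_j(B)}=\mathbb{P}(A'|A)\,\mathbb{P}(B'|B).$$

This is (4). $\square$

H-independence given $Z$ means h-independence under the restriction of $\mathbb{P}$ to each nonempty event $z$. The conditional version of the theorem is therefore obtained by applying Theorem 1 to each restriction.

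## 4. Factorization by layer

Condition (5) is ordinary conditional independence within each layer. Condition (6) is Spohn's conditional independence for the ranking function $\circ$ [12]. The graphoid properties of each are well known, and Shenoy [11], Wilson [13], Halpern [6] and Hannula [8] give general frameworks for such results. We invoke none of these theorems.

We do borrow the familiar reading of independence as the statement that conditioning on $(Y,Z)$ gives the same result as conditioning on $Z$ [5]. We apply it to (5) and (6) together. Conditioning events are indexed by points of $\Omega$, which keeps them nonempty.

**Theorem 2** (Cozman [3, Theorem 4]). *For every full conditional probability on a finite space, layer independence has all five semi-graphoid properties.*

*Proof.* Fix $X$. For a variable $U$ and a point $\omega$, let $U_\omega$ be the event $\{U=U(\omega)\}$, and let $L_\omega$ be the layer of $\mathbb{P}$ that contains $\omega$. Define

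$$\Phi_U(x,\omega)=\big(\,\mathbb{P}(x|U_\omega\cap L_\omega),\ \circ(x|U_\omega)\,\big).$$

We write $\Phi_{YZ}$ for $\Phi_{(Y,Z)}$, and similarly for triples. First, for all variables $Y$ and $Z$,

$$(X\perp\!\!\!\perp Y\,|\,Z)\iff\Phi_{YZ}=\Phi_Z. \tag{7}$$

To see this, note that (5) reads $0=0$ when $y\cap z\cap L_i$ is empty. Otherwise $\mathbb{P}(y\cap z|L_i)>0$, so $\mathbb{P}(y|z\cap L_i)>0$ by (1). Dividing by the latter turns (5) into $\mathbb{P}(x|y\cap z\cap L_i)=\mathbb{P}(x|z\cap L_i)$. Likewise, (6) reads $\infty=\infty$ when $y\cap z$ is empty. Otherwise, subtracting the finite number $\circ(y|z)$ turns it into $\circ(x|y\cap z)=\circ(x|z)$. These are the two coordinates of the equality in (7).

Second,

$$\Phi_{WYZ}=\Phi_Z\iff\Phi_{WYZ}=\Phi_{YZ}\ \text{ and }\ \Phi_{YZ}=\Phi_Z. \tag{8}$$

Only the implication from $\Phi_{WYZ}=\Phi_Z$ to $\Phi_{YZ}=\Phi_Z$ needs proof. Fix $x$ and $\omega$, and put $F=Y_\omega\cap Z_\omega$ and $(c,d)=\Phi_Z(x,\omega)$. For every value $w$ of $W$,

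$$\mathbb{P}(x\cap w|F\cap L_\omega)=c\,\mathbb{P}(w|F\cap L_\omega),\qquad \circ(x\cap w\cap F)=d+\circ(w\cap F).$$

The first equality follows from (1) and the hypothesis at any point of $w\cap F\cap L_\omega$. The second follows from the hypothesis at any point of $w\cap F$. Each is trivial if there is no such point. Summing the first over $w$ and minimizing the second over $w$ gives

$$\mathbb{P}(x|F\cap L_\omega)=c,\qquad \circ(x\cap F)=d+\circ(F).$$

Thus $\Phi_{YZ}(x,\omega)=(c,d)$, which proves (8).

By (7), the forward implication in (8) is Weak Union together with Decomposition, and the backward implication is Contraction. Symmetry is visible in (5) and (6). Finally, $\Phi_{ZZ}=\Phi_Z$ gives $(X\perp\!\!\!\perp Z\,|\,Z)$ for all $X$ and $Z$, which is Redundancy after Symmetry and renaming. $\square$

## 5. Conclusion

On finite spaces, both theorems follow from the product rule once suitable conditioning events are chosen. For h-independence, these are the quadrants: every nonempty rectangle has positive probability in a quadrant that carries a product measure. For layer independence, they are the events containing a given point: independence becomes an equality of functions, and Contraction becomes transitivity of equality.
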